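# When Do Weighted Sums Reach Every Pareto-Optimal Shared Representation? A Sign Criterion for All Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can tuning the weights of $n$ task losses produce every Pareto-optimal multi-task model? For linear networks with a shared layer of width $q$ and one head per task, Hu et al. (2023) answered this question for $q=1$ and $q=n-1$. We answer it for every width. Following the min-max bilevel formulation of Gu et al. (2023), we treat the heads as lower-level variables and the task weights as a simplex variable. For linearly independent tasks, we prove that weighted sums reach the whole Pareto front exactly when a signed graph, built from the almost-principal $q\times q$ minors of the task Gram matrix, is balanced. The same condition characterizes when the min-max problem has no duality gap for any choice of offsets. It can be tested in polynomial time when $q$ or $n-q$ is fixed, and deciding it is coNP-hard in general.

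## 1 Introduction

The usual way to train a multi-task model is *scalarization*. Given inputs $X\in\mathbb R^{m\times p}$, targets $t_1,\dots,t_n\in\mathbb R^m$ and weights $\lambda$ in the simplex $\Delta_n$, a linear network with shared layer $W\in\mathbb R^{p\times q}$ and heads $w_i\in\mathbb R^q$ solves

$$\min_{W,\,w_1,\dots,w_n}\ \sum_{i\in[n]}\lambda_i\|XWw_i-t_i\|^2. \tag{1}$$

We call scalarization **complete** if every Pareto-optimal vector of task losses is attained by a solution of (1) for some $\lambda\in\Delta_n$. When it is incomplete, some optimal trade-offs cannot be reached by any tuning of the weights, even with exact global optimization.

Gu et al. (2023) train shared representations differently. They make each head the solution of its own lower-level problem, minimize the worst task loss, and express that worst case through a simplex variable. We apply this formulation to (1).

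Let $y_i$ be the projection of $t_i$ onto the column space of $X$, and let $U$ be the column space of $XW$. With its optimal head, task $i$ has loss $\ell_i(U)=\operatorname{dist}(y_i,U)^2$ plus a constant. For any offsets $c\in\mathbb R^n$,

$$\min_U\max_{i}\,(\ell_i(U)-c_i)=\min_U\max_{\lambda\in\Delta_n}\lambda^\top(\ell(U)-c)\ \ge\ \max_{\lambda\in\Delta_n}\min_U\lambda^\top(\ell(U)-c). \tag{2}$$

The left side reaches every Pareto point as $c$ varies. The inner problem on the right is scalarization. We study completeness by following the optimal representation as the simplex variable moves, and asking when (2) is an equality.

Our contributions are the following.

- **(Exact criterion)** We characterize completeness at every width, with no genericity assumption beyond linear independence of the $y_i$ (Theorem 1).
- **(Robust learning)** For a connected task family that passes the test, a concave problem over the simplex solves the nonconvex min-max problem globally (Corollary 1). For tasks in general position, convexity of the attainable loss region is decided by subfamilies of $q+2$ tasks (Corollary 2).
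- **(Hardness)** Deciding completeness is coNP-hard when $q$ is part of the input (Theorem 2).

**Paper Outline.** Section 2 fixes notation and reviews earlier work. Section 3 gives the test and the results. Section 4 works through examples, and Section 5 concludes. Full proofs are in the appendices.

## 2 Problem and Related Work

Write $E_A=\operatorname{span}\{y_i:i\in A\}$ and $E=E_{[n]}$. Projecting $U$ onto $E$ or enlarging it never increases a loss. We may therefore let $U$ range over the $q$-dimensional subspaces of $E$. The **attainable region** is

$$\mathcal R=\{z\in\mathbb R^n: z\ge\ell(U)\text{ for some }U\}.$$

It depends only on $q$ and the Gram matrix $G=Y^\top Y$, where $Y=[y_1,\dots,y_n]$. We call $G$ **connected** if the graph of its nonzero off-diagonal entries is connected.

*Table 1: Conditions for completeness. A matrix is "signable" if conjugation by a diagonal $\pm1$ matrix makes it entrywise nonnegative.*

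| Result | Width | Condition | Sufficient | Necessary |
|---|---|---|---|---|
| Hu et al. (2023) | $q=1$ | $G$ signable | ✓ | ✓ |
| Hu et al. (2023) | $q=n-1$ | $G^{-1}$ signable | ✓ | ✓ |
| Perron–Frobenius argument | any | all $q\times q$ minors positive | ✓ | ✗ |
| **Theorem 1** | any | exchange graph balanced | ✓ | ✓ |

**Scalarization in Multi-Task Learning.** Kurin et al. (2022) and Xin et al. (2022) found that weighted sums often match specialized multi-task optimizers. Completeness is classical for convex losses, but a narrow shared layer makes (1) nonconvex. Min-max objectives with offsets, including their soft-max versions (Lin et al., 2024), are the standard alternative.

**Relaxations and Eigenvalue Crossings.** The left side of (2) is a form of fair PCA. Its semidefinite relaxation is exact for two groups but not in general (Tantipongpipat et al., 2019). Sign conditions for exactness of rank-one relaxations appear in Sojoudi and Lavaei (2014). Gutkin et al. (2004) relate convexity of joint numerical ranges to eigenvalue multiplicity. Positivity of minors as a cause of simple spectra goes back to Gantmacher and Krein (2002), and Kotelyanskii (1955) used principal and almost-principal minors of all orders for this purpose. Our orientation argument adapts the sign-change test of Longuet-Higgins (1975).

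**Closely Related Work.** Hu et al. (2023) posed the completeness question for this model and settled the two extreme widths. At those widths a subspace is described by one vector, its direction or its normal. To our knowledge, no characterization was known for $2\le q\le n-2$. From Gu et al. (2023) we take the bilevel simplex formulation behind (2). Their stationarity guarantee is not used in our proofs.

## 3 Algorithm and Analysis

### 3.1 The Sign Test

Two $q$-subsets $I,J\subseteq[n]$ are **adjacent** if $|I\cap J|=q-1$. Their **exchange minor** is $\det G_{I,J}$, with rows and columns in increasing order.

The **exchange graph** $\Gamma_q(G)$ has the $q$-subsets as vertices. It has an edge for each nonzero exchange minor, carrying that minor's sign. The graph is **balanced** (Harary, 1953) if there are signs $s_I\in\{\pm1\}$ with

$$s_Is_J\det G_{I,J}\ge0\qquad\text{for all adjacent }I,J. \tag{3}$$

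Equivalently, every cycle is positive, meaning that the product of its edge signs is $+1$. Reordering the tasks or changing their signs does not affect balance.

> **Algorithm 1 (sign test).**
> 1. Compute all exchange minors of order $q$.
> 2. In each component of $\Gamma_q(G)$, give one vertex the sign $+1$ and propagate signs along a spanning tree according to (3).
> 3. Return "complete" if (3) holds on every edge, and "incomplete" otherwise.

The test evaluates $\frac12\binom nq q(n-q)$ determinants.

### 3.2 Analysis

**Assumptions.** Except in Corollary 2, the vectors $y_1,\dots,y_n$ are linearly independent and $1\le q\le n-1$. We identify $E$ with $\mathbb R^n$, so that $Y$ is invertible.

**Optimality of Solutions.** Let $M(\lambda)=\sum_i\lambda_iy_iy_i^\top$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. The critical points of $\lambda^\top\ell(U)$ are the invariant $q$-dimensional subspaces of $M(\lambda)$. Its minimizers are those spanned by $q$ leading eigenvectors. A **crossing** is a weight vector $\lambda>0$ with $\mu_q=\mu_{q+1}$.

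**Theorem 1.** *The following are equivalent.*

- (a) *$\Gamma_q(G)$ is balanced.*
- (b) *Equality holds in (2) for every $c\in\mathbb R^n$.*
- (c) *$\mathcal R$ is convex.*
- (d) *Scalarization is complete.*

*If $G$ is connected, they are also equivalent to:*

- (e) *There is no crossing; that is, every positive weight vector has a unique optimal subspace.*

**Comparison with Related Work.** For $q=1$, the exchange minors are the off-diagonal entries of $G$. For $q=n-1$, they are its off-diagonal cofactors up to alternating signs. Theorem 1 thus contains both conditions of Hu et al. (2023). Section 4 shows that these two conditions together do not decide the intermediate widths, and that signability of the matrix of all $q\times q$ minors is too strong a requirement.

**Corollary 1.** *Let $G$ be connected with $\Gamma_q(G)$ balanced. For $\eta>0$, let $\lambda$ maximize the concave function*

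$$\sum_{j>q}\mu_j(M(\lambda))-\lambda^\top c-\eta\sum_i\lambda_i\log\lambda_i$$

*over $\Delta_n$. Then the leading $q$-dimensional eigenspace of $M(\lambda)$ solves the left side of (2) to within $\eta\log n$.*

The next corollary allows more tasks than dimensions.

**Corollary 2.** *Let $n\ge q+2$. Suppose every $q+2$ of the $y_i$ are independent and all exchange minors are nonzero. Then $\mathcal R$ is convex if and only if every triangle of $\Gamma_q(G)$ is positive. Equivalently, the attainable region of every $q+2$ tasks is convex.*

**Theorem 2.** *Given $q$ and independent rational vectors $y_1,\dots,y_n$, it is coNP-hard to decide whether scalarization is complete.*

**Proof Sketch of Theorem 1.** Call a positive definite matrix **strict** if all its exchange minors are nonzero and all triangles of its exchange graph are positive. The main step moves a crossing along a rational curve until a task is either deleted or fitted exactly. This permits an induction on $n$.

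**Lemma 1.** *A strict matrix has no crossing.*

**Lemma 2.** *If $G$ is connected and $\Gamma_q(G)$ is balanced, then $G$ is a limit of strict matrices.*

Call a crossing **conical** if the eigenspace of $\mu_q$ is a plane and three of the $y_i$ have pairwise independent projections onto it.

**Lemma 3.** *If a connected $G$ has a crossing, then it has a conical crossing, and every sufficiently close matrix has a crossing.*

For connected $G$, these lemmas give (a)⇒(e). Orienting the leading eigenspace gives the converse.

**Lemma 4.** *If there is no crossing, then $\Gamma_q(G)$ is balanced.*

Near a conical crossing, replacing the $q$-th eigenvector by the $(q+1)$-st gives a Pareto point that weighted sums miss.

**Lemma 5.** *Suppose $G$ is connected and has a conical crossing. Then there are a subspace $V$ and a smooth function $h$, with positive partial derivatives on $\prod_i[0,\|y_i\|^2]$, such that $V$ is the unique minimizer of $h\circ\ell$ but minimizes $\lambda^\top\ell$ for no $\lambda\in\Delta_n$.*

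Appendix A.7 combines the lemmas and handles disconnected $G$.

## 4 Worked Examples

The smallest case not covered by earlier work is $n=4$, $q=2$. For $a\in\{9,11\}$, consider the positive definite matrix

$$G=\begin{pmatrix}a&5&2&1\\5&a&5&2\\2&5&a&5\\1&2&5&a\end{pmatrix}.$$

Its exchange minors of order two take the values $5a-10$, $2a-5$, $5a-2$, $25-2a$ and $10-a$.

**Other Minors Do Not Matter.** For $a=9$ all exchange minors are positive, so scalarization is complete. These minors force the signs $s_I$ to be equal, while $\det G_{\{1,2\},\{3,4\}}=-1$. The matrix of all $2\times2$ minors is therefore not signable.

**Completeness Is Not Monotone in the Width.** For $a=11$, $G$ is entrywise positive. The first two rows of its adjugate are $(837,-393,36,-21)$ and $(-393,1021,-409,36)$, and the other two are their reversals. Hence $G^{-1}$ is signable, and scalarization is complete at widths 1 and 3.

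At width 2, the triangle $\{1,2\},\{2,3\},\{2,4\}$ has minors $3$, $45$ and $-1$, so scalarization is incomplete. An explicit crossing is $\lambda=(1/11,\,1/51,\,5/3,\,5/43)$.

## 5 Concluding Remarks

For linear multi-task networks with independent tasks, one sign condition decides completeness of scalarization at every width. The same condition decides whether minimization and maximization can be exchanged in the min-max bilevel problem. Our results concern squared loss and scalar outputs. For dependent tasks, we characterize only convexity of the attainable region, and only in general position. Completeness for dependent tasks, vector-valued tasks and nonlinear shared layers is not settled here.

## Appendix A. Analysis of the Sign Test

### A.1 Preliminaries

For a symmetric matrix $N$, write $N_A$ for a principal submatrix and $N/A$ for the Schur complement of $N_A$. Write $n_\pm(N)$ for the numbers of positive and negative eigenvalues. Inertia is additive over $N_A$ and $N/A$.

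**Triangles.** Let $y_I=\bigwedge_{i\in I}y_i$, so that $\det G_{I,J}=\langle y_I,y_J\rangle$. An exchange minor can be read in two ways.

- Let $|K|=q-1$ and $C=G/K$. Then $\langle y_K\wedge y_i,y_K\wedge y_j\rangle=C_{ij}\det G_K$. The triangle $K+i,K+j,K+l$ has the sign of $C_{ij}C_{jl}C_{il}$.
- Let $|L|=q+1$ and $Q=(G_L)^{-1}$. Numbering $L$ consecutively, $\det G_{L-i,L-j}=(-1)^{i+j}Q_{ij}\det G_L$. The triangle $L-i,L-j,L-l$ has the sign of $Q_{ij}Q_{jl}Q_{il}$.

**Crossings.** For $\lambda>0$, put $d_i=1/\lambda_i$ and $N(d)=G-\operatorname{diag}(d)$. The matrices $N(d)$ and $M(\lambda)-I$ have the same inertia. After scaling the repeated eigenvalue to 1, a crossing is therefore a vector $d>0$ with

$$n_+(N(d))\le q-1,\qquad n_-(N(d))\le n-q-1. \tag{4}$$

The map $k\mapsto Yk$ sends $\ker N(d)$ onto the eigenspace of $M(\lambda)$ for the eigenvalue 1, and on this kernel $y_i^\top Yk=d_ik_i$.

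Weights for which $M(\lambda)$ has simple spectrum are open and dense. Indeed, the discriminant is a polynomial in $\lambda$, and it is nonzero at $(1,\delta,\delta^2,\dots)$ for small $\delta>0$.

**Lemma 6.** *If $G$ is connected, $\xi\ne0$ and $j\in[n]$, then $(\operatorname{adj}N(d)\,\xi)_j$ is a nonzero polynomial in $d$. It is affine in each variable and does not involve $d_j$.*

*Proof.* The $(j,m)$ cofactor is affine in each variable and involves neither $d_j$ nor $d_m$. Take a shortest path in the graph of $G$ from $j$ to the support of $\xi$, ending at $i$. Consider the monomial $\prod d_l$, taken over all $l$ off the path.

The term with index $m$ does not contribute to its coefficient if $m$ is off the path. On the path, $\xi_m=0$ unless $m=i$. Since $G$ is tridiagonal on the path, the coefficient is $\pm\xi_i$ times the product of the entries along the path. This is nonzero. ∎

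### A.2 Proof of Lemma 1

We induct on $n$, for all $q$ at once. Suppose $G$ is strict and $d$ satisfies (4).

**Base cases.** If $n=2$, then $N=0$ and so $G_{12}=0$. If $n=3$ and $q=1$, then $N=-vv^\top$ and so $G_{12}G_{23}G_{13}\le0$. If $n=3$ and $q=2$, then $G=\operatorname{diag}(d)+vv^\top$. Its inverse has the form $\operatorname{diag}(d)^{-1}-ww^\top$, so the corresponding product for $G^{-1}$ is nonpositive. Each case contradicts strictness.

**Making the crossing generic.** Let $n\ge4$ and $R=\{5,\dots,n\}$. By (4), $N=F^\top\Sigma F$, where $F\in\mathbb R^{(n-2)\times n}$ and $\Sigma$ is diagonal with $q-1$ entries $+1$ and $n-q-1$ entries $-1$. Strictness is an open condition. We may therefore perturb $F$, keep $d$, and redefine $G=\operatorname{diag}(d)+F^\top\Sigma F$.

Choose the perturbation so that:

- $F$ has full rank;
- $N_R$ is invertible;
- all entries and all $2\times2$ minors of the $4\times4$ matrix $S=N/R$ are nonzero.

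These conditions require certain rational functions of $F$ not to vanish. They hold at $F=\operatorname{diag}(F_0,I_{n-4})$ for a generic $2\times4$ matrix $F_0$, and hence on a dense set. Now $S$ has rank two.

**A curve of crossings.** For distinct $i,j\in\{2,3,4\}$, put $r_{ij}(x)=S_{ij}-S_{1i}S_{1j}/x$. Let $S(x)$ have the off-diagonal entries of $S$ and the diagonal entries

$$S_{11}(x)=x,\qquad S_{ii}(x)=\frac{S_{1i}^2}{x}+\frac{r_{ij}(x)\,r_{il}(x)}{r_{jl}(x)}\quad\text{for }\{i,j,l\}=\{2,3,4\}.$$

For all but finitely many $x$, the Schur complement of the first entry has rank one. By continuity, $S(x)$ has rank at most two wherever these rational functions have no pole. The rank is exactly two, because the nonzero minor $S_{13}S_{24}-S_{14}S_{23}$ does not depend on $x$. At $x_0=S_{11}$ we have $S(x_0)=S$.

Set $d_i(x)=d_i+S_{ii}-S_{ii}(x)$ for $i\le4$, and leave the other coordinates unchanged. Then $N(d(x))/R=S(x)$.

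Let $[x_0,x_*)$ be the maximal interval on which $d(x)$ is finite and positive. It is bounded, since $d_1(x)$ decreases linearly. The rank of $N(d(x))$ is constant on it, so the inertia is constant and (4) holds throughout. As $x\uparrow x_*$, $d(x)$ converges to some $d^*\in[0,\infty]^n$ with at least one coordinate equal to $0$ or $\infty$.

**Passing to fewer tasks.** Let $K$, $Z$ and $T$ index the zero, infinite and remaining coordinates of $d^*$. Near $x_*$, the $Z$-block of $N(d(x))$ is negative definite, and its inverse tends to zero. After eliminating it, the $K$-block tends to $G_K\succ0$. After eliminating that block too, the remaining matrix tends to

$$N'=G'-\operatorname{diag}(d^*_T),\qquad G'=G_{K\cup T}/K.$$

Upper bounds on $n_\pm$ survive limits. Hence

$$0\le n_+(N')\le q-1-|K|,\qquad 0\le n_-(N')\le n-q-1-|Z|.$$

Thus $G'$ has a crossing at width $q'=q-|K|$, where $1\le q'\le|T|-1$ and $|T|<n$. Up to vertex sign changes, $\Gamma_{q'}(G')$ is the subgraph of $\Gamma_q(G)$ induced on the sets between $K$ and $K\cup T$. So $G'$ is strict, contradicting the induction hypothesis. ∎

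### A.3 Proof of Lemma 2

Fix signs $s$ satisfying (3). Take any open ball around $G$ small enough to contain only connected positive definite matrices. Among the matrices in this ball that satisfy (3) with $s$, choose one with the most nonzero exchange minors, and rename it $G$. It suffices to show that none of its exchange minors vanishes.

Replace $G^{-1}$ by $G^{-1}-\epsilon e_le_l^\top$, for small $\epsilon>0$. Existing edges keep their signs. For $|K|=q-1$, the matrix $C=G/K$ is the inverse of $(G^{-1})_{[n]\setminus K}$. It is unchanged if $l\in K$, and otherwise becomes

$$C+\frac{\epsilon}{1-\epsilon C_{ll}}\,Ce_le_l^\top C.$$

A zero entry $C_{ij}$ therefore acquires the sign of $C_{il}C_{lj}$. Any new edge closes a positive triangle with two old edges, so it satisfies (3). By maximality, no new edge appears. Thus $C_{ij}=0$ implies $C_{il}C_{lj}=0$ for all $l$. It follows that $C_{ij}=0$ only when $i$ and $j$ lie in different components of $C$.

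Replacing $G$ by $G-\epsilon e_le_l^\top$ gives, by the same computation, the same property for each $Q=(G_L)^{-1}$ with $|L|=q+1$.

Now suppose an exchange minor vanishes. Then some $G/K$ is block diagonal with respect to a partition $A\cup B$ of $[n]\setminus K$ into nonempty sets. For $i\in A$ and $j\in B$, the minor between $K+i$ and $K+j$ is zero. Hence $i$ and $j$ lie in different components of $(G_{K+i+j})^{-1}$, and therefore of $G_{K+i+j}$.

However, $G$ is connected, and a shortest path from $A$ to $B$ has all its interior vertices in $K$. This is a contradiction. ∎

### A.4 Proof of Lemma 3

Let $d$ satisfy (4). Choose an invertible principal submatrix of $N(d)$ whose order equals the rank. Its Schur complement is zero. Small changes of the complementary coordinates of $d$ turn that complement into any small diagonal matrix. We may thus assume that (4) holds with equality, so that the kernel is a plane.

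Choose $i,j$ such that $N_R$ is invertible, where $R=[n]\setminus\{i,j\}$. The off-diagonal entry of $N/R$ is

$$\sigma(d_R)=G_{ij}-G_{i,R}N_R^{-1}G_{R,j}.$$

It vanishes at our point. Every nearby zero of $\sigma$ gives a crossing with a two-dimensional kernel, because $d_i$ and $d_j$ can be adjusted to cancel the diagonal of $N/R$.

Up to sign, $f=\sigma\det N_R$ is the $(i,j)$ cofactor. By Lemma 6 it is a nonzero multi-affine polynomial. Expand $f$ about our point and take an inclusion-minimal monomial, which is nonconstant. Perturb all of its variables except one, say $d_l$, and keep all other variables fixed. At the new point, $f=0$ and $\partial_lf\ne0$. Hence $\sigma=0$ and $\partial_l\sigma\neq0$.

At the resulting crossing, the kernel has a basis matrix whose rows $i$, $j$ and $l$ are $(1,0)$, $(0,1)$ and

$$(u,u')=-\big((N_R^{-1}G_{R,i})_l,\ (N_R^{-1}G_{R,j})_l\big).$$

Since $\partial_l\sigma=-uu'\neq0$, these rows are pairwise independent. By the identity $y_m^\top Yk=d_mk_m$ from A.1, the crossing is conical.

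Finally, $\sigma$ changes sign as $d_l$ varies. It therefore has a nearby zero for every matrix close to $G$, and that zero gives a crossing. ∎

### A.5 Proof of Lemma 4

The set $\Omega=\{\lambda\ge0:\mu_q>\mu_{q+1}\}$ contains the open orthant. It is therefore star-shaped about $\mathbf 1$. The leading eigenspace $U(\lambda)$ is continuous on $\Omega$, so it has a continuous orientation, which we write as a unit $q$-vector $\omega(\lambda)$.

The weights whose support is a given $q$-set $I$ form a connected subset of $\Omega$, on which $U(\lambda)=E_I$. There, $\omega=s_Iy_I/\|y_I\|$ for a constant sign $s_I$. We verify (3) for these signs.

Let $I=K+i$ and $J=K+j$ have a nonzero minor. Let $z_i,z_j$ be the components of $y_i,y_j$ orthogonal to $E_K$. Replacing $y_j$ by $-y_j$ changes neither $\omega$ nor the left side of (3), so assume $z_i^\top z_j>0$.

By Perron–Frobenius in the basis $z_i,z_j$, the matrix

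$$H_t=(1-t)z_iz_i^\top+tz_jz_j^\top,\qquad t\in[0,1],$$

has a simple leading eigenvalue. It has a continuous unit leading eigenvector $z(t)$ running from $z_i/\|z_i\|$ to $z_j/\|z_j\|$.

Consider $\lambda(t)=\mathbf 1_K+\epsilon((1-t)e_i+te_j)$. As $\epsilon\to0$, the $q-1$ largest eigenvalues of $M(\lambda(t))$ stay bounded away from zero. The others equal $\epsilon$ times the eigenvalues of $H_t$ on $E_K^\perp$, up to $O(\epsilon^2)$. For small $\epsilon$ the path therefore lies in $\Omega$, and $U(\lambda(t))$ is uniformly close to $E_K\oplus\mathbb Rz(t)$.

It follows that $\langle\omega(\lambda(t)),y_K\wedge z(t)\rangle$ never vanishes. The endpoint orientations are thus multiples of $y_K\wedge z_i$ and $y_K\wedge z_j$ with the same sign. Their inner product is positive, which is (3). ∎

### A.6 Proof of Lemma 5

We first show that a subspace can be chosen to determine its weights.

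**Lemma 7.** *Let $G$ be connected. On a nonempty open set of positive weights, let $P(\nu)$ be a continuous family of rank-$q$ orthogonal projections commuting with $M(\nu)$. Then for some $\nu$, $P(\nu)$ commutes with $M(\nu')$ only when $\nu'$ is proportional to $\nu$.*

*Proof. Step 1.* We claim that a fixed $x\ne0$ cannot be orthogonal to an eigenvector of $M(\nu)$ for all $\nu$ in an open set.

Suppose otherwise. Shrink the set so that the spectrum is simple and the eigenvector has a fixed index. This is possible because a finite cover by closed sets has a member with nonempty interior. The property is invariant under scaling of $\nu$, so we may choose a point at which the eigenvalue is 1.

At this point, $\operatorname{adj}N(d)$ is a nonzero multiple of $kk^\top$, where $k$ spans the kernel. Choose $j$ with $k_j\ne0$. Then $\partial_j\det N\ne0$, so the set $\{\det N=0\}$ is locally a graph over the other coordinates. On this graph, $\operatorname{adj}N(d)\,Y^\top x=0$. The $j$-th entry of this vector does not involve $d_j$, so it vanishes identically. This contradicts Lemma 6.

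*Step 2.* Suppose the lemma fails. If $P$ commutes with $M(\nu)$ and $M(\nu')$, then it commutes with

$$M(\nu')M(\nu)^{-1}=Y\operatorname{diag}(\nu_i'/\nu_i)Y^{-1}.$$

So $P$ preserves $E_A$ for each level set $A$ of the ratios. There are finitely many partitions of $[n]$, and each is preserved on a closed set of weights. Some partition with at least two parts is therefore preserved on an open box. Choose such a partition with as many parts as possible.

For each part $A$, $P$ commutes with $Y\operatorname{diag}(\mathbf 1_A)Y^{-1}$, and hence with $M_A=\sum_{i\in A}\nu_iy_iy_i^\top$. Shrink the box so that each $M_A$ has simple spectrum on $E_A$. Then $P|_{E_A}$ is a spectral projection of $M_A$. By continuity it depends only on $\nu_A$.

Maximality has two consequences:

- Each $G_A$ is connected. Otherwise the spans of its components would be sums of eigenlines of $M_A$, and would refine the partition.
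- If $|A|\ge2$, then $P|_{E_A}$ is neither $0$ nor the identity.

The parts cannot all be singletons. If they were, each $y_i$ would lie in the range or the kernel of $P$, and $G$ would be disconnected.

Take a part $A$ with $|A|\ge2$, and fix the weights outside $A$. The orthogonal projection $\Pi$ onto $E_A$ commutes with $P$. Since $G$ is connected, $\Pi E_{A'}\ne0$ for some other part $A'$. Choose an eigenvector $x'$ of the now constant map $P|_{E_{A'}}$ with $x=\Pi x'\ne0$.

Then either $Px=x$ for all $\nu_A$, or $Px=0$ for all $\nu_A$. In both cases, $x$ is orthogonal to an eigenvector of $M_A|_{E_A}$ throughout an open set. This contradicts Step 1 applied to $G_A$. ∎

*Proof of Lemma 5.* Let $\lambda$ be a conical crossing. The minimizers of $\lambda^\top\ell$ form a circle $\mathcal C$ of subspaces $U_>\oplus\mathbb Rv$. Here $U_>$ is the leading $(q-1)$-dimensional eigenspace, and $v$ is a unit vector in the crossing plane.

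Near a point of $\mathcal C$, write subspaces as graphs of matrices $(H_{ba})$ in an adapted eigenbasis. The quadratic term of $\lambda^\top\ell$ is

$$\sum_{a\le q<b}(\mu_a-\mu_b)H_{ba}^2.$$

It vanishes only along the tangent to $\mathcal C$.

On $\mathcal C$, each $\ell_i$ is a constant minus $(y_i^\top v)^2$. The outer squares of three pairwise independent planar vectors span the symmetric $2\times2$ matrices. So $\ell$ determines $vv^\top$ affinely, and $\ell|_{\mathcal C}$ is injective with nonzero derivative.

Define

$$h_{\nu,V}(z)=\nu^\top z+\tfrac\rho2\|z-\ell(V)\|^2,\qquad 0<\rho<\frac{\min_i\lambda_i}{2\max_i\|y_i\|^2}.$$

For $\nu$ near $\lambda$, its partial derivatives are positive on $\prod_i[0,\|y_i\|^2]$. For $V\in\mathcal C$, the preceding observations show that $h_{\lambda,V}\circ\ell$ has the unique minimizer $V$, with positive definite Hessian there.

After a small $C^2$ perturbation, all global minimizers stay in a coordinate neighborhood on which the function is strictly convex. A critical point in that neighborhood is then the unique global minimizer. If $V$ is invariant under $M(\nu)$, it is a critical point of $h_{\nu,V}\circ\ell$. By compactness of $\mathcal C$, such a $V$ is the unique minimizer whenever $(\nu,V)$ is close enough to $\{\lambda\}\times\mathcal C$.

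For $\nu$ near $\lambda$ with simple spectrum, let $V(\nu)$ be spanned by eigenvectors $1,\dots,q-1$ and $q+1$ of $M(\nu)$. This subspace is close to $\mathcal C$, so it uniquely minimizes $h_{\nu,V(\nu)}\circ\ell$.

Choose $\nu$ by Lemma 7. If $V(\nu)$ minimized $\nu'^\top\ell$ for some $\nu'\in\Delta_n$, it would be invariant under $M(\nu')$. Then $\nu'$ would be a positive multiple of $\nu$. But $V(\nu)$ does not minimize $\nu^\top\ell$, since $\mu_{q+1}<\mu_q$. ∎

### A.7 Proof of Theorem 1

For connected $G$, Lemmas 1–4 give (a)⇔(e).

For general $G$, order the tasks by connected component. Call a width $r$ *feasible* for a component $B$ if $1\le r\le|B|-1$ and $0\le q-r\le n-|B|$.

An exchange between different components has zero minor. An exchange within $B$ has minor $\det G_{I\cap B,J\cap B}$ times a positive number. Signs for the components can therefore be multiplied to give signs for $G$. Conversely, signs for $G$ restrict to $B$ when $I\setminus B$ is fixed. Thus

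$$\Gamma_q(G)\text{ is balanced}\iff\Gamma_r(G_B)\text{ is balanced for every }B\text{ and feasible }r. \tag{5}$$

**(a)⇒(b).** Extend the losses by $\ell_i(P)=y_i^\top(I-P)y_i$ to

$$\mathcal F=\{P:0\preceq P\preceq I,\ \operatorname{tr}P=q\},$$

the convex hull of the rank-$q$ projections. We claim that for $\lambda>0$, every minimizer $P\in\mathcal F$ of $\lambda^\top\ell$ has the loss vector of a subspace.

This is immediate if $\mu_q>\mu_{q+1}$. Otherwise, let $\mathcal W$ be the eigenspace of $\mu_q$. Then $P=P_>+P_0$, where $P_>$ projects onto the eigenspaces above $\mu_q$. The matrix $P_0$ is supported on $\mathcal W$, satisfies $0\preceq P_0\preceq I$, and has integer trace $r_0$ with $0<r_0<\dim\mathcal W$.

The space $\mathcal W$ is the orthogonal sum of the spaces $\mathcal W\cap E_B$. Suppose one of them had dimension at least two. We could split $r_0$ into integers among these spaces, giving that one a share strictly between zero and its dimension. Its component would then have a crossing at a feasible width. This contradicts (5) and the connected case.

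So each $\mathcal W\cap E_B$ has dimension at most one. In the corresponding orthonormal basis of $\mathcal W$, the losses depend only on the diagonal of $P_0$. By Horn (1954), every vector with entries in $[0,1]$ and integer sum $r_0$ is the diagonal of a real rank-$r_0$ orthogonal projection. This proves the claim.

Now minimize $\eta\log\sum_i\exp((\ell_i(P)-c_i)/\eta)$ over $\mathcal F$. By first-order optimality, a minimizer also minimizes $\lambda^\top\ell$, where $\lambda>0$ is its vector of soft-max weights. By the claim, a subspace $U$ has the same losses. Therefore

$$\max_i(\ell_i(U)-c_i)\le\lambda^\top(\ell(U)-c)+\eta\log n=\min_{U'}\lambda^\top(\ell(U')-c)+\eta\log n. \tag{6}$$

Letting $\eta\to0$ gives (b).

**(b)⇒(c).** A vector $c$ lies in $\mathcal R$ exactly when the left side of (2) is nonpositive. Under (b), this says that $\lambda^\top c\ge\min_U\lambda^\top\ell(U)$ for all $\lambda\in\Delta_n$. So $\mathcal R$ is an intersection of half-spaces.

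**(c)⇒(d).** A Pareto point lies on the boundary of $\mathcal R$, so it has a supporting hyperplane. The normal is nonnegative because $\mathcal R$ is closed upward.

**(d)⇒(a).** Suppose (a) fails. If $G$ is connected, Lemmas 4, 3 and 5 give a subspace $V$ that no weighted sum reaches. It is Pareto optimal because it minimizes a strictly increasing function of the losses.

In general, (5) gives a component $B$ that is unbalanced at a feasible width $r$. Take $V\subset E_B$ and $h$ from Lemma 5 for this component. Choose a set $K$ of $q-r$ tasks outside $B$, and define

$$\Phi_\epsilon(U)=h(\ell_B(U))+\epsilon^{-1}\sum_{k\in K}\ell_k(U)^2.$$

Among the minimizers of $\Phi_\epsilon$, let $U_\epsilon$ minimize $\sum_i\ell_i$. Then $U_\epsilon$ is Pareto optimal.

We first show that $U_\epsilon\to V\oplus E_K$ as $\epsilon\to0$. By comparison with $V\oplus E_K$, every limit point is an orthogonal sum $U'\oplus E_K$ with $\dim U'=r$ and $h(\ell_B(U'))\le h(\ell_B(V))$. Projecting $U'$ onto $E_B$ and enlarging it to dimension $r$ increases no loss in $B$. By uniqueness, the result is $V$ and all these losses are unchanged. Equality of the losses forces $P_{U'}y_i=P_Vy_i$ for all $i\in B$, where $P_U$ denotes orthogonal projection. These vectors span $V$, so $U'=V$.

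Suppose that, along a sequence $\epsilon\to0$, each $U_\epsilon$ minimizes $\nu^\top\ell$ for some $\nu=\nu^\epsilon\in\Delta_n$. After passing to a subsequence, one of two cases holds throughout.

*Case 1: $\nu_B\ne0$.* An orthogonal map $O$ acting only on $E_B$ leaves the losses outside $B$ unchanged. Hence $\nu_B^\top\ell_B(U_\epsilon)\le\nu_B^\top\ell_B(OU_\epsilon)$. Normalize $\nu_B$ and pass to a limit. Since $OV$ ranges over all $r$-dimensional subspaces of $E_B$, $V$ minimizes a weighted sum on $B$. This contradicts the choice of $V$.

*Case 2: $\nu_B=0$.* The range of $M(\nu)$ lies in $E_B^\perp$, whereas $U_\epsilon\not\subseteq E_B^\perp$ for small $\epsilon$. Hence $\mu_q(M(\nu))=0$, and $U_\epsilon$ contains that range. In particular, $y_j\in U_\epsilon$ for some $j\notin B$.

Let $J=B\cup\{k\in K:\ell_k(U_\epsilon)>0\}$, so that $j\notin J$. Stationarity of $\Phi_\epsilon$ makes $U_\epsilon$ invariant under some $M(\tilde\nu)$, where $\tilde\nu\ge0$ has support $J$. Thus $U_\epsilon$ splits along $E_J\oplus E_J^\perp$. Since $y_j\notin E_J$, there is a unit vector $v\in U_\epsilon\cap E_J^\perp$.

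For small $\epsilon$, some $y_i$ with $i\in B$ lies outside $U_\epsilon$. Let $w\in E_J\cap U_\epsilon^\perp$ be its normalized residual. Replace $v$ by $v\cos t+w\sin t$. Each loss $\ell_m$ with $m\in J$ falls by $(w^\top y_m)^2\sin^2t$, and the fall is strict for $m=i$. The losses in $K\setminus J$ rise from zero to $O(t^2)$, which costs only $O(t^4)$ in $\Phi_\epsilon$. So $\Phi_\epsilon$ decreases for small $t\neq0$, a contradiction.

Hence some $U_\epsilon$ is reached by no weighted sum, and (d) fails. ∎

## Appendix B. Consequences and Hardness

### B.1 Proof of Corollary 1

The first term equals $\min_U\lambda^\top\ell(U)$, which is concave and Lipschitz. The entropy term forces the maximizer to be positive. By (e), the first term is differentiable there, with gradient $\ell(U)$ for the leading eigenspace $U$. Stationarity says that $\lambda$ is the soft-max of $(\ell(U)-c)/\eta$. Hence (6) holds, and (2) gives the claim. ∎

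### B.2 Proof of Corollary 2

Suppose every triangle is positive. Then $G+\epsilon I$ is strict for small $\epsilon>0$. By Lemmas 1 and 4 and Theorem 1, its attainable region is convex. Represent its tasks by the columns of $(G+\epsilon I)^{1/2}$. As $\epsilon\to0$, the losses converge uniformly over the compact set of $q$-dimensional subspaces of $\mathbb R^n$. Hence $\mathcal R$ is convex.

If $\mathcal R$ is convex, so is the region of every subfamily, since it is a coordinate projection of $\mathcal R$. Finally, every triangle involves at most $q+2$ tasks. If every subfamily of that size has a convex region, Theorem 1 makes every triangle positive. ∎

### B.3 Proof of Theorem 2

We reduce from the following problem. Given distinct positive integers $b_1,\dots,b_n<\tau$ and $2\le q<n$, do some $q$ of the $b_i$ sum to $\tau$? It is NP-hard by the usual encoding of Exact Cover by 3-Sets in base $n+1$.

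We use the Vandermonde encoding of subset sums, as in Khachiyan (1995). Let $A\in\mathbb Z^{q\times n}$ have the positive columns

$$a_i=\big(1,\ b_i,\ \dots,\ b_i^{q-2},\ b_i^{q-1}(\tau-b_i)\big)^\top.$$

Every $q-1$ columns are independent. For a $q$-set $I$, the column submatrix $A_I$ satisfies

$$\det A_I=\Big(\tau-\sum_{i\in I}b_i\Big)\prod_{i<j\text{ in }I}(b_j-b_i).$$

Put $y_i=(a_i,\delta e_i)$ and $\epsilon=\delta^2$. The tasks are independent, and $G=A^\top A+\epsilon I$.

Each minor of $G$ is an integer polynomial in $\epsilon$ whose coefficients have polynomial bit length. We can therefore compute a rational $\delta>0$ of polynomial bit length at which every minor has the sign it has as $\epsilon\downarrow0$.

**No subset sums to $\tau$.** Then $\det G_{I,J}\to\det A_I\det A_J\ne0$. The signs $s_I=\operatorname{sign}\det A_I$ satisfy (3), so scalarization is complete.

**A subset $I$ sums to $\tau$.** Choose $j\notin I$, and put $L=I+j$ and $H=A_L^\top A_L$. Exchanging an element of $I$ for $j$ changes the sum, so $H$ has rank $q$. Its kernel is spanned by a unit vector $k$ with $k_j=0$ and $k_i\ne0$ for all $i\in I$. With $H^+$ the pseudoinverse,

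$$Q=(G_L)^{-1}=\epsilon^{-1}kk^\top+H^++O(\epsilon).$$

Let $x=H^+e_j$. Then $Hx=e_j$ and $k^\top x=0$. Since $H$ is entrywise positive, $x$ is not a multiple of $e_j$. The numbers $k_ix_i$ for $i\in I$ thus sum to zero and are not all zero.

Choose $i,l\in I$ for which these numbers have opposite signs. Then

$$\epsilon\,Q_{il}Q_{ij}Q_{lj}\ \longrightarrow\ k_ik_lx_ix_l<0.$$

So $\Gamma_q(G)$ has a negative triangle, and scalarization is incomplete by Theorem 1. ∎
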